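# An SQP Algorithm with Non-Monotone Line Search under Random Errors: Convergence and the Critical Queue Length

Claude

*Autonomous unpublished manuscript*

**Abstract:** Dai and Schittkowski proved global convergence of a sequential quadratic programming (SQP) method with non-monotone line search for exact data, and asked whether the result survives random perturbations. We answer this question for independent, identically distributed errors in the function values, under boundedness assumptions like theirs. The method knows nothing about the noise and never re-evaluates a stored value. For bounded errors in objective and constraints, every bounded queue leads almost surely to a Karush-Kuhn-Tucker (KKT) residual that is linear in the gradient and constraint errors, whatever the size of an additive error in the objective. For unbounded additive errors in the objective, with exact constraints and gradients, the result is false for bounded queues. For normal, Laplace, logistic and Student errors and an unlimited number of trial steps, a queue of length $\lfloor\lambda\sqrt k\rfloor$ in iteration $k$ restores it if and only if $\lambda\ge\sqrt2$.

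**Key words:** *SQP, non-monotone line search, augmented Lagrangian, random errors, almost sure convergence, queue length*

**Mathematics Subject Classification:** *65K05, 90C55, 90C15*

## 1 Introduction

We study the nonlinear program

$$\begin{array}{ll}\text{minimize}& f(x)\\ x\in\mathbb R^n:& g_j(x)=0,\quad j\in E\doteq\{1,\dots,m_e\},\\ & g_j(x)\ge0,\quad j\in I\doteq\{m_e+1,\dots,m\},\end{array}\tag{1.1}$$

whose functions are continuously differentiable but can be evaluated only with random errors.

For such problems, Dai and Schittkowski [7] combined the SQP method of Schittkowski [17] with the line search of Grippo, Lampariello and Lucidi [11]. A trial value of the merit function is compared with the largest of the last $l(k)+1$ stored values, where the queue length $l(k)$ is bounded. The experiments in [7] and in Schittkowski [18] show a large gain in reliability under noise. The convergence result [7, Theorem 2.6], which yields a KKT accumulation point, assumes exact data. Its extension to random perturbations is posed there as an open question.

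Later theory deals with noise by changing the method. One approach relaxes the acceptance test by a known error bound, see Berahas, Byrd and Nocedal [3]. It was carried over to constraints by Oztoprak, Byrd and Nocedal [15], Sun and Nocedal [19], Berahas, Shi and Zhou [4], and Curtis, Dezfulian and Wächter [5]. Closest to our setting is the SQP method of Oztoprak and Byrd [14] for noisy inequalities. Its iterates return infinitely often to regions whose size depends on all error bounds. For the stationarity measure of the constraint violation, this size is of the order of the square root of the noise level. These results allow adversarial errors in function values, and some allow degenerate constraints. Ours do not.

A second approach raises the accuracy of the function values during the run, see Paquette and Scheinberg [16] and Na, Anitescu and Kolar [13]. Ding, Tran and Vicente [8] analyze a non-monotone direct search that uses independent estimates at all points of the queue. A third approach does not use objective values at all, see Curtis, Robinson and Zhou [6] and Gratton and Toint [10]. None of these analyses covers a line search that keeps its noisy values and ignores the noise.

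The difficulty is that accepted values are biased downwards. This effect is known for evolution strategies as overvaluation, see Arnold and Beyer [2]. In that context, Jebalia, Auger and Hansen [12] showed that the lower end of the noise distribution decides about convergence, and Antipov and Doerr [1] showed that keeping old values can be beneficial.

A simple example shows what is at stake. Let

$$f(x)=\tfrac12x^2,\qquad x_0=1,\qquad x_{k+1}=(1-\tfrac12\alpha_k)x_k,\tag{1.2}$$

which corresponds to exact gradients and the Hessian approximation $2$. Add normal errors of arbitrarily small variance to the values of $f$. The stored errors become more and more negative, and the searches end with ever smaller step lengths $\alpha_k$. We shall see that for every bounded queue, $x_k$ converges almost surely to a positive number.

Our results hold for runs with bounded iterates and multipliers and uniformly well-posed subproblems, as in [7].

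1. For bounded errors in all function values and a bounded queue, the method almost surely reaches a KKT residual of order $\theta+\eta$. Here $\theta$ is a sufficiently small bound on the gradient errors and $\eta$ bounds the errors of the constraint values. Additive errors in the objective do not enter. If $\theta=\eta=0$ and the penalty parameters stay bounded, every accumulation point is a KKT point (Theorem 2.6, Corollary 2.8).

2. For possibly unbounded additive errors in the objective and exact constraint values, the same residual is reached if a regularly growing queue satisfies
$$\sum_{k=0}^\infty\exp\Big(-2\sum_{j=0}^k\frac1{(l(j)+1)^2}\Big)=\infty.\tag{1.3}$$
The distribution must satisfy mild shape conditions, but it needs no moments (Theorem 2.7).

3. Condition (1.3) is also necessary for Laplace, logistic and Student errors. For these and for normal errors, the critical queue length is $\sqrt{2k}$ (Theorem 3.1, Corollary 3.2).

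Section 2 describes the algorithm and proves the convergence theorems. Section 3 proves their sharpness, and the last section discusses what remains open.

## 2 Analysis of the SQP Algorithm under Random Errors

Each evaluation at a point $x$ draws a sample $\omega$ from a distribution $\nu$ on a set $\Omega$, independently of the past. It returns $f(x,\omega)$ and $g_j(x,\omega)$, $j=1,\dots,m$. We consider two models.

**(A)** $\Omega$ is a compact metric space and is the support of $\nu$. The functions $f(x,\omega)$, $g_j(x,\omega)$ and their gradients with respect to $x$ are continuous in $(x,\omega)$.

**(B)** $\Omega=\mathbb R$, $f(x,\omega)=f(x)+\omega$ and $g_j(x,\omega)=g_j(x)$. The distribution function $F$ of $\nu$ is continuous.

Model (A) contains exact evaluation, bounded additive errors, and the uniform relative errors tested in [7].

Let $z_k=(x_k,v_k)$ be the primal-dual iterate, with $v_0^{(j)}\ge0$ for $j\in I$. Let $\omega_k$ be the sample with which $x_k$ was accepted, and let $g_k^{(j)}\doteq g_j(x_k,\omega_k)$ be the stored constraint values. For a fixed $\varepsilon_0>0$, the working set $J_k$ contains $E$ and at least those $j\in I$ with $g_k^{(j)}\le\varepsilon_0$ or $v_k^{(j)}>0$. The computed gradients $a_k^{(0)},\dots,a_k^{(m)}$ satisfy

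$$\|a_k^{(0)}-\nabla_xf(x_k,\omega_k)\|\le\theta,\qquad\|a_k^{(j)}-\nabla_xg_j(x_k,\omega_k)\|\le\theta\quad(j\in J_k)\tag{2.1}$$

for some $\theta\ge0$. For additive errors, (2.1) is a comparison with the true gradients. The gradient errors need not be random, and outside $J_k$ old gradients may be used.

With a symmetric positive definite $B_k$ and $\varrho_k>0$, the subproblem of [7] reads

$$\begin{array}{ll}\text{minimize}&\frac12d^TB_kd+a_k^{(0)T}d+\frac12\varrho_k\delta^2\\ d\in\mathbb R^n,\ \delta\in[0,1]:&a_k^{(j)T}d+(1-\delta)g_k^{(j)}=0,\quad j\in E,\\&a_k^{(j)T}d+(1-\delta)g_k^{(j)}\ge0,\quad j\in I\cap J_k,\\&a_k^{(j)T}d+g_k^{(j)}\ge0,\quad j\in I\setminus J_k.\end{array}\tag{2.2}$$

Let $(d_k,\delta_k)$ be its solution and $u_k$ a multiplier vector, and put $q_k\doteq d_k^TB_kd_k$ and $p_k\doteq(d_k,u_k-v_k)$. The method stops if $d_k=0$ or $\delta_k=1$. Otherwise it sets $z_{k+1}\doteq z_k+\alpha_kp_k$ with $\alpha_k\in[0,1]$, which keeps $v_k^{(j)}\ge0$ for $j\in I$.

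The merit function is the augmented Lagrangian

$$\Phi_r(z,\omega)\doteq f(x,\omega)-\sum_{j=1}^m\big(v_j\bar g_j-\tfrac12r_j\bar g_j^2\big),$$

where $\bar g_j\doteq g_j(x,\omega)$ for $j\in E$ and $\bar g_j\doteq\min(g_j(x,\omega),v_j/r_j)$ for $j\in I$. It is continuously differentiable in $(z,r)$ for $r>0$. With $\hat v_j\doteq v_j-r_j\bar g_j$, we have

$$\nabla_x\Phi_r=\nabla_xf-\sum_j\hat v_j\nabla_xg_j,\qquad\nabla_v\Phi_r=-\bar g,\qquad\partial\Phi_r/\partial r_j=\tfrac12\bar g_j^2.\tag{2.3}$$

Given $r_0>0$, factors $\sigma_k^{(j)}\in(0,1]$ and a constant $\kappa\ge1$, the penalty parameters are updated by

$$\hat r_k^{(j)}\doteq\frac{2m(u_k^{(j)}-v_k^{(j)})^2}{(1-\delta_k)q_k},\qquad r_{k+1}^{(j)}\doteq\begin{cases}\sigma_k^{(j)}r_k^{(j)}&\text{if }\sigma_k^{(j)}r_k^{(j)}\ge\hat r_k^{(j)},\\ \kappa\,\hat r_k^{(j)}&\text{otherwise.}\end{cases}\tag{2.4}$$

For $\kappa=1$ this is the rule of [7]. (The square is missing in formula (2.10) there, but is used in the proof.) A factor $\kappa>1$ is a common safeguard.

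We write

$$\phi_k(\alpha,\omega)\doteq\Phi_{r_{k+1}}(z_k+\alpha p_k,\omega),\qquad y_k\doteq\phi_k(0,\omega_k),\qquad R_k\doteq\max_{k-l(k)\le j\le k}y_j.$$

The computed slope is

$$D_k\doteq\Big(a_k^{(0)}-\sum_j\hat v_ja_k^{(j)}\Big)^Td_k-\bar g^T(u_k-v_k),$$

with $\bar g$ and $\hat v$ taken at $(z_k,\omega_k,r_{k+1})$.

**Algorithm 2.1.** Let $0<\mu<\frac12$, $0<\beta\le\bar\beta<1$, $l(k)\in\{0,\dots,k\}$ and a prescribed limit $i_{\max}(k)\le\infty$ be given.

Start: $\alpha_{k,0}\doteq1$. For $i=0,1,\dots,i_{\max}(k)$ do:

1) Evaluate the functions at $x_k+\alpha_{k,i}d_k$, with sample $\omega_{k,i}$. If
$$\phi_k(\alpha_{k,i},\omega_{k,i})\le R_k+\mu\alpha_{k,i}D_k,\tag{2.5}$$
set $\alpha_k\doteq\alpha_{k,i}$, $\omega_{k+1}\doteq\omega_{k,i}$ and stop.

2) Choose $\alpha_{k,i+1}\in[\beta\alpha_{k,i},\bar\beta\alpha_{k,i}]$.

If no trial is accepted, set $\alpha_k\doteq0$ and $\omega_{k+1}\doteq\omega_k$.

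The interpolation rule of [7] fits Step 2) with $\bar\beta=\max(\beta,\frac1{2(1-\mu)})$, because a rejected value exceeds $y_k+\mu\alpha_{k,i}D_k$. For $i_{\max}(k)=\infty$ the last line is only a convention. It is not needed for exact data or in model (B).

Let $\mathcal F_k$ be the $\sigma$-field of everything determined before the $k$-th line search starts, including $l(k)$ and $r_{k+1}$. All choices of the method may depend on the past, but not on future samples. We use the conditional Borel-Cantelli lemma in the following form, see Doob [9, Chapter VII]. If $X_k\in[0,1]$ is $\mathcal F_{k+1}$-measurable, then almost surely $\sum X_k$ and $\sum\mathbb E(X_k\mid\mathcal F_k)$ converge or diverge together.

For constants $\gamma,\bar\sigma\in(0,1]$, $\bar\delta\in[0,1)$ and $\Gamma>0$, consider these conditions on iteration $k$:

(i) $q_k\ge\gamma\|d_k\|^2$;

(ii) $\delta_k\le\bar\delta$;

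(iii) the norms of $x_k,d_k,u_k,v_k,B_k$ and all $a_k^{(j)}$ are at most $\Gamma$;

(iv) $\prod_{i\le k}\sigma_i^{(j)}\ge\bar\sigma$ for all $j$.

We call a run *regular* if it satisfies (i)–(iv) in all iterations, for some constants that may depend on the run. The runs considered in [7, Theorem 2.6] are regular, with (iv) following from condition (2.11) there. For fixed constants and $\varepsilon>0$ we define the stopping time

$$\tau_\varepsilon\doteq\inf\{k:\ \|d_k\|\le\varepsilon\text{ or one of (i)–(iv) fails}\}.$$

The first lemma refines the descent estimate of [17]. It retains the penalty term, which will absorb the errors of the constraint gradients. It also needs no lower bound on $\varrho_k$.

**Lemma 2.2.** *Let $d_k\ne0$, $\delta_k<1$ and $P_k\doteq(1-\delta_k)\sum_jr_{k+1}^{(j)}\bar g_j^2$. Then*

$$\sum_j\frac{(u_k^{(j)}-v_k^{(j)})^2}{r_{k+1}^{(j)}}\le\tfrac12(1-\delta_k)q_k,\qquad D_k\le-\tfrac14(q_k+P_k).\tag{2.6}$$

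*Proof.* We omit $k$. The first inequality follows from (2.4).

The optimality conditions of (2.2) give $a^{(0)T}d=-q+\sum_ju_ja^{(j)T}d$. By complementarity, $u_ja^{(j)T}d$ equals $-(1-\delta)u_jg_j$ for $j\in J$. For $j\notin J$ it equals $-u_jg_j\le-(1-\delta)u_jg_j$. Since $u_j\ge0$ and $g_j\ge\bar g_j$ on $I$, we get

$$a^{(0)T}d\le-q-(1-\delta)u^T\bar g.$$

For $j\in I$ we have $\hat v_j\ge0$, and $\hat v_j\ne0$ implies $j\in J$ and $g_j=\bar g_j$. The constraints of (2.2) therefore yield $-\hat v_ja^{(j)T}d\le(1-\delta)\hat v_j\bar g_j$ for all $j$. Adding these estimates and applying the Cauchy-Schwarz inequality with the first part of (2.6), we obtain

$$D\le-q-P-(2-\delta)(u-v)^T\bar g\le-q-P+\sqrt{2qP}\le-\big(1-\tfrac1{\sqrt2}\big)(q+P).\qquad\square$$

A change of the penalty parameters alters the value that enters the queue. We measure this by

$$\pi_k\doteq\max\big(0,\,y_{k+1}-\phi_k(\alpha_k,\omega_{k+1})\big),\qquad\Pi_k\doteq\sum_{j<k}\pi_j.$$

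The next lemma bounds these changes. It also shows that $p_k$ is a direction of descent when the sample is held fixed at $\omega_k$.

**Lemma 2.3.** *There is a constant $C$, depending only on $\gamma,\bar\delta,\Gamma,m,\kappa$ and $r_0$, such that the following holds in both models whenever $0<\varepsilon\le1$ and $\varepsilon\ge C\theta$.*

a) *The vectors $r_{k+1}$, $k<\tau_\varepsilon$, lie in a fixed compact subset of $(0,\infty)^m$, and $\sum_{k+1<\tau_\varepsilon}\pi_k$ is bounded by a constant. If $\kappa>1$, only finitely many terms of this sum are positive.*

b) *There is a constant $\bar\alpha\in(0,1)$ such that for $k<\tau_\varepsilon$ and $0\le\alpha\le\bar\alpha$,*
$$\phi_k(\alpha,\omega_k)\le y_k+\mu\alpha D_k-\tfrac1{32}\gamma\varepsilon^2\alpha.\tag{2.7}$$

*Proof.* Put $c_0\doteq\max\big(\|r_0\|_\infty,\,8\kappa m\Gamma^2/((1-\bar\delta)\gamma)\big)$. For $k<\tau_\varepsilon$, (2.4) gives

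$$\bar\sigma r_0^{(j)}\le r_{k+1}^{(j)}\le c_0\varepsilon^{-2}.$$

The decreases of $r^{(j)}$ add up to at most $c_0\varepsilon^{-2}\sum_k(1-\sigma_k^{(j)})\le c_0\varepsilon^{-2}\log(1/\bar\sigma)$. Hence the sum of its increases is bounded as well, and so is $\sum\pi_k$ by (2.3). If the second case of (2.4) has occurred $s$ times, then $r^{(j)}\ge\kappa^s\bar\sigma r_0^{(j)}$. For $\kappa>1$ this bounds $s$. Since $\Phi_r$ is nondecreasing in $r$, a) follows.

By (2.1) and (2.3), and since $\hat v_j=0$ outside $J_k$,

$$|\phi_k'(0,\omega_k)-D_k|\le\theta\|d_k\|\Big(1+\sum_j|\hat v_j|\Big)\le\theta\|d_k\|\Big(1+\sqrt m\,\Gamma+\frac1\varepsilon\sqrt{\frac{mc_0P_k}{1-\bar\delta}}\Big).$$

We have $\|d_k\|\le q_k/(\gamma\varepsilon)$ and $\|d_k\|\sqrt{P_k}\le(q_k+P_k)/(2\sqrt\gamma)$. So the right-hand side is at most $C_1\theta\varepsilon^{-1}(q_k+P_k)$, where $C_1$ depends only on the listed constants. With $C\doteq16C_1$, Lemma 2.2 bounds it by $\frac14|D_k|$. Thus

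$$\phi_k'(0,\omega_k)\le\tfrac34D_k\le\mu D_k-\tfrac1{16}\gamma\varepsilon^2.$$

The gradient $\nabla_z\Phi_r(z,\omega)$ is uniformly continuous on compact sets, and in model (B) it does not depend on $\omega$. Hence there is an $\bar\alpha$ such that $\phi_k'(\cdot,\omega_k)$ varies by at most $\gamma\varepsilon^2/32$ on $[0,\bar\alpha]$ for all $k<\tau_\varepsilon$. Integration gives (2.7). $\square$

We call the first trial with $\alpha_{k,i}\le\bar\alpha$ the *safe trial*. Its step length exceeds $\beta\bar\alpha$, and its index is at most any fixed $i_0$ with $\bar\beta^{i_0}\le\bar\alpha$. We call a step *long* if $\alpha_k\ge\beta\bar\alpha$, and *short* otherwise. With $\Delta\doteq\mu\beta\bar\alpha\gamma\varepsilon^2/16$, we have for $k<\tau_\varepsilon$

$$\begin{array}{ll}\phi_k(\alpha,\omega_k)\le y_k+\mu\alpha D_k-\Delta&\text{at the safe trial},\\ \mu\alpha_kD_k\le-\Delta&\text{for a long step}.\end{array}\tag{2.8}$$

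The next two lemmas serve to control the stored errors in model (B). There we denote the exact merit values by $\psi_k(\alpha)\doteq\phi_k(\alpha,0)$ and $\Psi_k\doteq\psi_k(0)$, and we put $s_k\doteq R_k-\Psi_k\ge\omega_k$. The test (2.5) becomes

$$\omega_{k,i}\le t_{k,i}\doteq s_k+\Psi_k+\mu\alpha_{k,i}D_k-\psi_k(\alpha_{k,i}).\tag{2.9}$$

Let $t_k$ be the threshold $t_{k,i}$ of the accepted trial.

**Lemma 2.4.** *In model (B) with $i_{\max}\equiv\infty$, every line search ends almost surely. The variables $V_0\doteq F(\omega_0)$ and $V_{k+1}\doteq F(\omega_{k+1})/F(t_k)$ are independent and uniformly distributed on $(0,1)$. (If the method stops, we continue the sequence by independent uniform variables.)*

*Proof.* Almost surely, every sample satisfies $F(\omega)>0$. Since $\alpha_{k,i}\le\bar\beta^i$, we have $t_{k,i}\to s_k\ge\omega_k$. So the acceptance probabilities are eventually at least $F(\omega_k)/2$, and the search ends.

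Now condition on $\mathcal F_k$, on the history of the search before trial $i$, and on acceptance in trial $i$. Then $F(\omega_{k,i})$ is uniform on $(0,F(t_{k,i}))$. Hence $V_{k+1}$ is uniform and independent of $\mathcal F_k$. It is also $\mathcal F_{k+1}$-measurable. $\square$

Write $N_k\doteq l(k)+1$ and $S_k\doteq2\sum_{j\le k}N_j^{-2}$. We call a deterministic sequence $l$ *admissible* if

$$l(0)=0,\qquad l(k+1)-l(k)\in\{0,1\},\qquad k-l(k)\to\infty,\qquad\sum_kN_k^{-3}<\infty.$$

For instance, $l(k)=\min(k,\lfloor\lambda\sqrt k\rfloor)$ is admissible for every $\lambda>0$. The variables $\xi_k\doteq-\log V_k$ are independent and exponential with mean one. We use them to define

$$Y_0\doteq\xi_0,\qquad M_k\doteq\min_{k-l(k)\le j\le k}Y_j,\qquad Y_{k+1}\doteq M_k+\xi_{k+1}.\tag{2.10}$$

If the line search saw nothing but noise, $e^{-M_k}$ would be its acceptance probability.

**Lemma 2.5.** *If $l$ is admissible, then $M_k-S_k$ converges almost surely to a finite limit.*

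*Proof.* Let $k-l(k)+w_k$ be the index attaining $M_k$, so that $0\le w_k<N_k$. Let $\mathcal G_k$ be generated by $(M_j,w_j)$, $j\le k$. We show by induction that, given $\mathcal G_k$, the other $N_k-1$ entries of the queue exceed $M_k$ by independent exponential variables with mean one. The new entry $Y_{k+1}$ adds one more such variable. Writing $N=N_k$, there are three cases.

- *Growth:* $N_{k+1}=N+1$. Then $M$ and $w$ do not change.
- *Shift:* $N_{k+1}=N$ and $w_k>0$. Then $M_{k+1}=M_k$ and $w_{k+1}=w_k-1$.
- *Renewal:* $N_{k+1}=N$ and $w_k=0$. The minimum leaves the queue, and $N$ independent exponential excesses remain. So $M_{k+1}-M_k$ is exponential with mean $1/N$, and $w_{k+1}$ is independent of it and uniform on $\{0,\dots,N-1\}$.

The induction hypothesis is clearly preserved in the first two cases. In the third it is preserved by the lack of memory of the exponential distribution.

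Put $c_k\doteq2/(N_k(N_k+1))$ and $X_k\doteq M_k-c_kw_k-\sum_{j<k}c_j$. A shift leaves $X_k$ unchanged. A growth step changes it by at most $4/N^2$. These changes are summable, because each $N$ belongs to at most one growth step. At a renewal, the increment of $X_k$ has conditional mean

$$\frac1N-c_k\frac{N-1}2-c_k=0$$

and conditional variance $N^{-2}+c_k^2(N^2-1)/12\le2N^{-2}$.

To add up these variances, consider $U_k\doteq w_k/N_k^3\in[0,1]$. Checking the three cases gives

$$\mathbb E(U_{k+1}-U_k\mid\mathcal G_k)\ge\tfrac12N_k^{-2}\,\mathbf 1\{\text{renewal at }k\}-3N_k^{-3}.$$

Since $\sum N_k^{-3}<\infty$, the sum of $N_k^{-2}$ over all renewals has finite expectation. The renewal increments thus form a martingale that is bounded in $L^2$, and $X_k$ converges almost surely. Finally, $c_kw_k\le2/N_k\to0$ and $|c_k-2N_k^{-2}|\le2N_k^{-3}$. $\square$

We can now prove the two main theorems. In both, $C$ is the constant of Lemma 2.3, which depends neither on the error distribution nor on the queue length.

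**Theorem 2.6.** *Consider model (A), with $l(k)\le L$ for some $L\ge0$ and with $i_{\max}(k)\to\infty$.*

a) *For every $\varepsilon\in(0,1]$ with $\varepsilon\ge C\theta$, we have $\mathbb E\,\tau_\varepsilon<\infty$.*

b) *If $\theta=0$, then almost every infinite regular run with bounded $\{r_k\}$ satisfies $d_k\to0$.*

If $\Omega$ is a single point, $\theta=0$, $\kappa=1$ and $i_{\max}\equiv\infty$, part a) gives [7, Theorem 2.6] without its hypothesis on $\varrho_k$. The statement made there about $u_k-v_k$ follows from (2.6).

*Proof.* a) By uniform continuity, there is a $\rho>0$ such that $|\phi_k(\alpha,\omega)-\phi_k(\alpha,\omega_k)|\le\Delta$ whenever $k<\tau_\varepsilon$, $\alpha\in[0,1]$, and $\omega$ is within distance $\rho$ of $\omega_k$. Cover $\Omega$ by finitely many open balls of radius $\rho/2$. Each has positive measure, and every ball of radius $\rho$ contains one of them. So all balls of radius $\rho$ have measure at least some $\bar p>0$.

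By (2.8), the safe trial is accepted if its sample falls into the ball around $\omega_k$. An earlier acceptance also gives a long step. Choose $k_0$ with $i_{\max}(k)\ge i_0$ for $k\ge k_0$. Then

$$\mathbb P(\text{step }k\text{ is long}\mid\mathcal F_k)\ge\bar p\qquad\text{for }k_0\le k<\tau_\varepsilon.\tag{2.11}$$

Put $\hat y_k\doteq y_k-\Pi_k$ and $T_k\doteq\max\{\hat y_j:\max(0,k-L)\le j\le k\}$. Then $R_k-\Pi_k\le T_k$, and therefore

$$\hat y_{k+1}\le\phi_k(\alpha_k,\omega_{k+1})-\Pi_k\le T_k+\mu\alpha_kD_k.\tag{2.12}$$

So before $\tau_\varepsilon$, $T_k$ does not increase, and $L+1$ consecutive long steps reduce it by at least $\Delta$. By Lemma 2.3 a), $T_k$ stays in a fixed interval, of length less than $b\Delta$ for some integer $b$.

Divide the indices $k\ge k_0$ into blocks of length $L+1$. Call a block successful if each of its indices $k$ gives a long step or satisfies $k\ge\tau_\varepsilon$. By (2.11), each block is successful with conditional probability at least $\bar p^{L+1}$. After $b$ successful blocks, $\tau_\varepsilon$ has been reached. Hence

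$$\mathbb E\,\tau_\varepsilon\le k_0+b(L+1)\bar p^{-(L+1)}.$$

b) By a countable union, we may fix the constants in (i)–(iv), a bound $\bar r$, and $\varepsilon\in(0,1]$. Let $\tau$ be the first $k$ such that $d_k=0$, one of (i)–(iv) fails, or $\|r_{k+1}\|_\infty>\bar r$. Since $\theta=0$, the preceding arguments apply with $\bar r$ in place of $c_0\varepsilon^{-2}$. Thus $T_k$ is bounded and nonincreasing before $\tau$. Moreover, (2.8) and (2.11) hold for those large $k<\tau$ with $\|d_k\|>\varepsilon$.

We claim that for each $c>0$ there are $c',p'>0$ with the following property. Let $k<\tau$ be large, and let $T\ge T_k$ be $\mathcal F_k$-measurable with $\hat y_k\le T-c$. Then with conditional probability at least $p'$,

$$\phi_k(\alpha_k,\omega_{k+1})-\Pi_k\le T-c'.\tag{2.13}$$

By (2.6), $\|p_k\|^2\le(\gamma^{-1}+\bar r/2)\,q_k\le(4\gamma^{-1}+2\bar r)|D_k|$. So we can choose $c'\le c/4$ such that $\mu\alpha|D_k|\le c'$ implies $|\phi_k(\alpha,\omega)-\phi_k(0,\omega)|\le c/8$ for all $\omega$. Since $D_k$ is bounded, there is a fixed $i_1$ with $\mu\bar\beta^{i_1}|D_k|\le c'$. Let $k$ be so large that $i_{\max}(k)\ge i_1$.

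If $R_k\le y_k+c/2$, then (2.13) holds surely. Otherwise, note that with probability at least some $p'>0$, the samples $\omega_{k,0},\dots,\omega_{k,i_1}$ all satisfy $\phi_k(0,\omega_{k,i})\le y_k+c/8$. On this event, each of these trials with $\mu\alpha_{k,i}|D_k|\le c'$ has a value of at most $y_k+c/4\le R_k-c'$ and passes (2.5). So the search ends by trial $i_1$. An accepted trial with $\mu\alpha_{k,i}|D_k|>c'$ also has a value of at most $R_k-c'$. Since $R_k-\Pi_k\le T$, the claim follows.

Now let $k<\tau$ be large and $\|d_k\|>\varepsilon$. A long step gives $\hat y_{k+1}\le T_k-\Delta$. We then apply the claim $L$ times with $T=T_k$, using (2.12). This yields constants $c'',p''>0$ such that, with conditional probability at least $p''$, either $\tau\le k+L+1$ or $T_{k+L+1}\le T_k-c''$.

Apply the conditional Borel-Cantelli lemma along each residue class modulo $L+1$. On the event that $\tau=\infty$ and $\|d_k\|>\varepsilon$ infinitely often, it gives $T_k\to-\infty$ almost surely. So this event has probability zero. $\square$

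**Theorem 2.7.** *Consider model (B), with $i_{\max}\equiv\infty$ and an admissible $l$ satisfying (1.3). Assume that*

(F1) *$F<1$ everywhere, or $F$ is Lipschitz continuous and $S_k\to\infty$;*

(F2) *$\kappa>1$, or $F$ has a zero, or $\log F$ is concave or Lipschitz continuous on $\mathbb R$.*

*Then $\tau_\varepsilon<\infty$ almost surely for every $\varepsilon\in(0,1]$ with $\varepsilon\ge C\theta$.*

The errors may have any bias and any scale. The function $\log F$ is concave for normal errors. It is Lipschitz continuous for Laplace, logistic and Student errors, including the Cauchy case.

For $l(k)=\lfloor\sqrt{2k}\rfloor$ we have $2N_k^{-2}<1/k$ for $k\ge1$, so (1.3) holds, and also $S_k\to\infty$. With $\kappa>1$, this single queue rule therefore covers *every* error distribution with a bounded density.

*Proof.* We argue on the event $\{\tau_\varepsilon=\infty\}$, discard null sets, and derive a contradiction. On this event the values $\psi_k(\alpha)$, $\alpha\in[0,1]$, are uniformly bounded and $\sum\pi_k<\infty$. Moreover,

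$$\Psi_{k+1}\le\psi_k(\alpha_k)+\pi_k,\qquad y_{k+1}\le R_k+\pi_k+\mu\alpha_kD_k-(t_k-\omega_{k+1}).\tag{2.14}$$

As $k-l(k)$ is nondecreasing, we get $R_{k+1}\le R_k+\pi_k$. So $R_k$ has a limit $R_\infty\in[-\infty,\infty)$.

By (2.7) and (2.9), $t_{k,i}\ge s_k$ whenever $\alpha_{k,i}\le\bar\alpha$. By (2.8), the safe trial, if it is reached, is accepted with probability at least

$$h_k\doteq F(s_k+\Delta).$$

If $F$ has a largest zero $t_-$, then $s_k\ge\omega_k\ge t_-$, and hence

$$h_k\ge F(t_-+\Delta)>0.\tag{2.15}$$

*Step 1: $\limsup F(s_k)<1$.* Since $s_k$ is bounded above, this is clear if $F<1$ everywhere. It is also clear if $R_\infty=-\infty$. So let $F$ be Lipschitz continuous, $S_k\to\infty$ and $R_\infty$ finite. We show that this case does not occur.

First, $\liminf F(s_k)>0$. This is obvious if $F$ has no zero. Otherwise, (2.15) shows that there are infinitely many long steps. After a long step, (2.14) gives $\Psi_{k+1}\le R_k+\pi_k-\Delta-t_-$. After a short step, $\Psi_{k+1}\le\Psi_k+\pi_k$. Thus $\limsup\Psi_k\le R_\infty-\Delta-t_-$, that is, $\liminf s_k\ge t_-+\Delta$.

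For a short step, $F(t_k)-F(\omega_{k+1})\ge(1-V_{k+1})F(s_k)$. By the Lipschitz continuity of $F$, this bounds $t_k-\omega_{k+1}$ from below. For a long step we use (2.8). In both cases (2.14) gives, with a random $c>0$,

$$y_{k+1}\le R_k+\pi_k-c(1-V_{k+1})\qquad\text{for all large }k.\tag{2.16}$$

Join each index $k+1$ to a parent $j\in[k-l(k),k]$ with $y_j=R_k$. Since $k-l(k)\to\infty$, each vertex of this infinite tree has finitely many children. By König's lemma, the tree contains an infinite path $j_0<j_1<\cdots$. The values $y_{j_i}=R_{j_{i+1}-1}$ are bounded below. So (2.16) implies $\sum_i(1-V_{j_i})<\infty$, and hence $\sum_i\xi_{j_i}<\infty$. By (2.10), $Y_{j_{i+1}}\le Y_{j_i}+\xi_{j_{i+1}}$. Thus $M_{j_i}\le Y_{j_i}$ is bounded, which contradicts Lemma 2.5.

*Step 2: $\sum h_k<\infty$.* Call a step *false* if $t_k<s_k$, which means that it violates the exact monotone Armijo condition. Call it *good* if it is long and not false. A step that is not false satisfies $\psi_k(\alpha_k)\le\Psi_k$, and a good step satisfies $\psi_k(\alpha_k)\le\Psi_k-\Delta$. Only the trials before the safe one can give a false step. So for $k<\tau_\varepsilon$,

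$$\mathbb P(\text{step }k\text{ is false}\mid\mathcal F_k)\le i_0F(s_k)\le i_0h_k.\tag{2.17}$$

Fix an integer $K$ and a rational $b\in(0,1)$. Let $\tau$ be the smaller of $\tau_\varepsilon$ and the first $k\ge K$ with $F(s_k)>1-b$. For $K\le k<\tau$, each trial before the safe one avoids a false acceptance with conditional probability at least $b$. It then either gives a good step or is rejected. An accepted safe trial gives a good step. Hence

$$\mathbb P(\text{step }k\text{ is good}\mid\mathcal F_k)\ge b^{i_0}h_k.$$

Choose $\zeta>0$ with $b^{i_0}(e^{\zeta\Delta}-1)\ge i_0+1$. Put $W_k\doteq e^{-\zeta\Psi_k}$ and $W_k'\doteq e^{-\zeta\psi_k(\alpha_k)}$. Since $W_k'>0$ even after a false step, we obtain for $K\le k<\tau$

$$\mathbb E(W_k'-W_k\mid\mathcal F_k)\ge W_kh_k\big(b^{i_0}(e^{\zeta\Delta}-1)-i_0\big)\ge W_kh_k.$$

Before $\tau$, both $W_k$ and $W_k'$ lie between two positive constants. By (2.14), $W_k'-W_{k+1}$ is at most a constant times $\pi_k$ if $k+1<\tau$. So by Lemma 2.3 a), the partial sums of $\sum_{K\le k<\tau}(W_k'-W_k)$ are bounded above by a constant. Taking expectations gives $\mathbb E\sum_{K\le k<\tau}h_k<\infty$.

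By Step 1, $\tau=\infty$ for one of the countably many pairs $(K,b)$. Therefore $\sum h_k<\infty$. By (2.17), only finitely many steps are false. By (2.15), $F$ has no zero.

*Step 3: $\sum h_k=\infty$.* The function $H\doteq-\log F$ is finite and nonincreasing, and

$$H(\omega_{k+1})=H(t_k)+\xi_{k+1}.\tag{2.18}$$

Take $K$ so large that no step $k\ge K$ is false and that $A_k\doteq\Pi_k-\Pi_K\le\Delta$ for all $k\ge K$. If $\kappa>1$, Lemma 2.3 a) lets us assume $A_k=0$. Let $K\le k-l(k)\le j\le k$. Then $\Psi_k-\Psi_j\le A_k-A_j$ and $R_k\ge\Psi_j+\omega_j$, so

$$t_k+A_k\ge s_k+A_k\ge\omega_j+A_j.\tag{2.19}$$

We now define variables $Z_k$, $k\ge K$, such that

$$Z_{k+1}\le Z_j+\xi_{k+1}\qquad\text{for all these }j,k.\tag{2.20}$$

- If $\kappa>1$, let $Z_k\doteq H(\omega_k)$. Then (2.20) follows at once from (2.18) and (2.19).
- If $H$ has Lipschitz constant $\Lambda$, let $Z_k\doteq H(\omega_k)-\Lambda A_k$. By (2.19), $H(t_k)\le H(\omega_j)+\Lambda(A_k-A_j)$, which gives (2.20).
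- If $H$ is convex, let $Z_k\doteq H(\omega_k+A_k)$. Since $\omega_{k+1}\le t_k$, convexity gives $H(\omega_{k+1}+A_k)-H(t_k+A_k)\le H(\omega_{k+1})-H(t_k)=\xi_{k+1}$. With $A_{k+1}\ge A_k$ and (2.19), this proves (2.20).

Choose $K'$ with $K'-l(K')\ge K$, and let $c\doteq\max_{K\le j\le K'}(Z_j-Y_j)$. Induction with (2.10) and (2.20) shows that $Z_j\le Y_j+c$ for all $j\ge K$. By (2.19), $H(s_k+\Delta)\le H(\omega_j+A_j)$, and in all three cases this exceeds $Z_j$ by at most a constant. Taking for $j$ the index that attains $M_k$ and using Lemma 2.5, we get

$$-\log h_k\le M_k+O(1)=S_k+O(1).$$

By (1.3), $\sum h_k=\infty$. This contradicts Step 2. $\square$

To express the results in terms of the unperturbed problem, we use the KKT residual

$$\operatorname{res}(x,u)\doteq\Big\|\nabla f(x)-\sum_ju_j\nabla g_j(x)\Big\|+\sum_{j\in E}|g_j(x)|+\sum_{j\in I}|\min(g_j(x),u_j)|.$$

**Corollary 2.8.** *Let the hypotheses of Theorem 2.6 or Theorem 2.7 hold, with $C\theta\le1$. Suppose that $|g_k^{(j)}-g_j(x_k)|\le\eta$ for all $j,k$, and that (2.1) also holds with the true gradients. Then almost every run that satisfies (i)–(iv) throughout has*

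$$\inf_k\operatorname{res}(x_k,u_k)\le C'(\theta+\eta),\tag{2.21}$$

*where $C'$ depends only on $C,\bar\delta,\Gamma,m,\varepsilon_0$ and the functions $g_j$.*

*If $\theta=\eta=0$, almost every regular run stops at a KKT point of (1.1), or $\{(x_k,u_k)\}$ has one as an accumulation point. In the situation of Theorem 2.6 b), all accumulation points are then KKT points.*

*Proof.* The constraints of (2.2) and complementarity bound $|g_k^{(j)}|$ for $j\in E$, and $|\min(g_k^{(j)},u_k^{(j)})|$ for $j\in I$, by $\Gamma\|d_k\|/(1-\bar\delta)$. Passing to the true values adds at most $\eta$ to each term.

Furthermore, $a_k^{(0)}-\sum_ju_k^{(j)}a_k^{(j)}=-B_kd_k$. Passing to the true gradients costs $O(\theta)$ for the objective and for $j\in J_k$. An index $j\notin J_k$ contributes a bounded error, and only if $u_k^{(j)}>0$. In that case $\varepsilon_0<g_k^{(j)}\le\Gamma\|d_k\|$, so the contribution is $O(\|d_k\|)$.

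Hence $\operatorname{res}(x_k,u_k)=O(\|d_k\|+\theta+\eta)$. The two theorems give $\inf_k\|d_k\|\le C\theta$, which proves (2.21). The remaining statements follow from the continuity of the residual, the boundedness of $\{(x_k,u_k)\}$, and a countable union over the constants. $\square$

## 3 Sharpness of the Results

The order of the bound (2.21) cannot be improved. If $f(x)=x^2/2$ and its gradient is reported as $x-\theta$, the method stops at $x_0=\theta$. If $f=0$ and the constraint $x=0$ is reported as $x-\eta=0$, it stops at $x_0=\eta$.

For the queue length we return to example (1.2), in model (B) with $m=0$, $B_k=2$, $\theta=0$ and $i_{\max}\equiv\infty$. Here $0<x_k\le1$, so every run is infinite and regular.

**Theorem 3.1.** *Let $l$ be admissible, and apply the method to (1.2) with any queue lengths that do not exceed $l(k)$ for large $k$. Assume that either*

a) *$\log F$ is Lipschitz continuous on $\mathbb R$ and the series (1.3) converges, or*

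b) *the errors are normal and $\limsup l(k)/\sqrt k<\sqrt2$.*

*Then almost surely $\sum\alpha_k<\infty$, and $x_k$ converges to a positive, hence non-stationary, point.*

*Proof.* Let $H\doteq-\log F$, and define $Y_k$ and $M_k$ by (2.10) with the sequence $l$. The numbers $A_k\doteq\frac12-\Psi_k$ are nondecreasing and lie in $[0,\frac12]$. Let $j=j(k)$ be an index attaining the reference value $R_k$. For large $k$ it lies in $[k-l(k),k]$. By (2.9),

$$t_{k,i}\le\omega_j+\tfrac12\quad\text{for all }i,\qquad t_k-A_{k+1}\le\omega_j-A_j.\tag{3.1}$$

In case a), let $\Lambda$ be the Lipschitz constant of $H$ and put $Z_k\doteq H(\omega_k)+\Lambda A_k$. Then (3.1) gives $H(t_k)\ge H(\omega_j)-\Lambda(A_{k+1}-A_j)$.

In case b), put $Z_k\doteq H(\omega_k-A_k)$. The convexity of $H$ and (2.18) give $H(\omega_{k+1}-A_{k+1})\ge H(t_k-A_{k+1})+\xi_{k+1}$.

In both cases, (2.18) and (3.1) now yield

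$$Z_{k+1}\ge Z_{j(k)}+\xi_{k+1}.$$

By induction, $Z_k-Y_k$ is bounded below. Lemma 2.5 then shows that $Z_{j(k)}\ge S_k-O(1)$.

In case a), it follows that $H(\omega_{j(k)}+\frac12)\ge Z_{j(k)}-\Lambda\ge S_k-O(1)$.

In case b), there is a $c>0$ with $H(\omega_{j(k)}-\frac12)\ge Z_{j(k)}\ge(1+2c)\log k$ for large $k$. In particular, $\omega_{j(k)}\to-\infty$. For a normal distribution, $H(t+1)/H(t)\to1$ as $t\to-\infty$. So $H(\omega_{j(k)}+\frac12)\ge(1+c)\log k$ for large $k$.

Thus $\sum_kF(\omega_{j(k)}+\frac12)<\infty$ in both cases. By (3.1),

$$\mathbb E(\alpha_k\mid\mathcal F_k)\le\sum_{i\ge0}\bar\beta^i\,F(\omega_{j(k)}+\tfrac12).$$

The conditional Borel-Cantelli lemma gives $\sum\alpha_k<\infty$. Consequently $x_k\to\prod_{i\ge0}(1-\alpha_i/2)>0$. $\square$

We say that a queue rule is *convergent* for $F$ if the following holds in model (B) with $\theta=0$ and $i_{\max}\equiv\infty$. For every problem (1.1) and all permitted choices of $B_k$ and the other parameters, almost every regular run stops at a KKT point or has one as an accumulation point.

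**Corollary 3.2.**

a) *Let $F<1$ everywhere and let $\log F$ be Lipschitz continuous on $\mathbb R$. Then an admissible $l$ is convergent for $F$ if and only if (1.3) holds.*

b) *For normal, Laplace, logistic and Student errors of any location and scale, no bounded queue is convergent. The rule $l(k)=\min(k,\lfloor\lambda\sqrt k\rfloor)$ is convergent if and only if $\lambda\ge\sqrt2$.*

*Proof.* Combine Corollary 2.8 with Theorem 3.1. For the rule in b) we have $S_k=2\lambda^{-2}\log k+O(1)$, so (1.3) holds exactly when $\lambda\ge\sqrt2$. A bounded queue is eventually shorter than $\lfloor\sqrt k\rfloor$. $\square$

## 4 Conclusions and Discussions

Whether the convergence theorem of [7] survives independent random errors depends on their lower tail. With exact constraints and gradients, it remains true for bounded additive errors of any size in the objective. It fails for normal errors of any variance. It then becomes true again if the queue grows like $\sqrt{2k}$, and the factor $\sqrt2$ cannot be lowered. In the bounded model, errors in gradients and constraint values enter the attainable KKT residual linearly.

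The proof of Lemma 2.5 also suggests why a moderate queue helps in computations. For a constant length $L$, the mean growth of $M_k$ per iteration is $2/((L+1)(L+2))$. This is $1$ for the monotone search and $1/496$ for the value $L=30$ used in [7], where runs were limited to 500 iterations. This is only a heuristic reading of those experiments, and we have made no numerical tests.

Several questions remain open. We do not treat unbounded errors in the constraints or errors that are correlated between evaluations. The bound on $\mathbb E\,\tau_\varepsilon$ in Theorem 2.6 is crude, and Theorem 2.7 gives no rate. Finally, the threshold refers to a search that continues until it accepts a step. Restarts or a limit on the number of trials may change it.

## References

[1] D. Antipov and B. Doerr, Evolutionary algorithms are significantly more robust to noise when they ignore it, in *Proceedings of IJCAI*, 2025.

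[2] D.V. Arnold and H.-G. Beyer, Local performance of the (1+1)-ES in a noisy environment, *IEEE Trans. Evol. Comput.* 6 (2002) 30–41.

[3] A.S. Berahas, R.H. Byrd and J. Nocedal, Derivative-free optimization of noisy functions via quasi-Newton methods, *SIAM J. Optim.* 29 (2019) 965–993.

[4] A.S. Berahas, J. Shi and B. Zhou, Optimistic noise-aware sequential quadratic programming for equality constrained optimization with rank-deficient Jacobians, arXiv:2503.06702, 2025.

[5] F.E. Curtis, S. Dezfulian and A. Wächter, An interior-point algorithm for continuous nonlinearly constrained optimization with noisy function and derivative evaluations, arXiv:2502.11302, 2025.

[6] F.E. Curtis, D.P. Robinson and B. Zhou, Sequential quadratic optimization for stochastic optimization with deterministic nonlinear inequality and equality constraints, arXiv:2302.14790, 2023.

[7] Y.-H. Dai and K. Schittkowski, A sequential quadratic programming algorithm with non-monotone line search, *Pacific J. Optim.* 4 (2008) 335–351.

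[8] A. Ding, T.H. Tran and L.N. Vicente, Non-monotone direct-search methods for deterministic and stochastic derivative-free optimization, arXiv:2609.11567, 2026.

[9] J.L. Doob, *Stochastic Processes*, Wiley, New York, 1953.

[10] S. Gratton and Ph.L. Toint, An objective-function-free algorithm for nonconvex stochastic optimization with deterministic equality and inequality constraints, arXiv:2603.29685, 2026.

[11] L. Grippo, F. Lampariello and S. Lucidi, A nonmonotone line search technique for Newton's method, *SIAM J. Numer. Anal.* 23 (1986) 707–716.

[12] M. Jebalia, A. Auger and N. Hansen, Log-linear convergence and divergence of the scale-invariant (1+1)-ES in noisy environments, *Algorithmica* 59 (2011) 425–460.

[13] S. Na, M. Anitescu and M. Kolar, Inequality constrained stochastic nonlinear optimization via active-set sequential quadratic programming, *Math. Program.* 202 (2023) 279–353.

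[14] F. Oztoprak and R. Byrd, A noise tolerant SQP algorithm for inequality constrained optimization, arXiv:2604.14368, 2026.

[15] F. Oztoprak, R. Byrd and J. Nocedal, Constrained optimization in the presence of noise, *SIAM J. Optim.* 33 (2023) 2118–2136.

[16] C. Paquette and K. Scheinberg, A stochastic line search method with convergence rate analysis, arXiv:1807.07994, 2018.

[17] K. Schittkowski, On the convergence of a sequential quadratic programming method with an augmented Lagrangian line search function, *Optimization* 14 (1983) 197–216.

[18] K. Schittkowski, A robust implementation of a sequential quadratic programming algorithm with successive error restoration, *Optim. Lett.* 5 (2011) 283–296.

[19] S. Sun and J. Nocedal, A trust-region algorithm for noisy equality constrained optimization, arXiv:2411.02665, 2024.
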